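# Trading Unlabeled Data for Interaction in Margin Based Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much interaction is needed to actively learn a linear separator in the large margin Gaussian setting of Balcan, Broder and Zhang. Labels are noiseless, the covariance is known, and the margin parameter is at most half the second largest standard deviation. For every covariance we prove a lower bound on the number of labels in terms of the number $r$ of rounds and the size $N$ of the unlabeled pool. A margin based procedure matches it, up to logarithmic and $\mathrm{poly}(r)$ factors in the labels, the error and $\ln N$. In high dimension, with standard deviations decaying as $k^{-\beta}$, the optimal $\tilde O(\epsilon^{-1/\beta})$ labels take $\Theta(\log\log\frac1\epsilon)$ rounds for every pool size from a large polynomial in $1/\epsilon$ up to $\exp(\epsilon^{-\gamma})$, $\gamma<1/\beta$. With a pool of size $\exp(\epsilon^{-1/\beta})$ they take only $\lceil\beta\rceil$ rounds.

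## 1 Introduction

An active learner spends three resources: labels, unlabeled examples, and rounds of interaction with the expert. Most of the theory counts the first. Rounds are costly too, since each one means waiting for the expert and retraining, while unlabeled examples are usually cheap. It is therefore natural to ask whether unlabeled data can be used to save rounds.

For homogeneous linear separators under isotropic log-concave distributions in $R^d$, margin based active learning uses $\tilde O(d\log\frac1\epsilon)$ labels in $O(\log\frac1\epsilon)$ rounds [2, 3]. Balcan, Broder and Zhang [2, Section 5] also gave dimension independent bounds for Gaussian data and a target with large margin. They use $\tilde O(\epsilon^{-1/\beta})$ labels if the standard deviations decay as $k^{-\beta}$, and $\tilde O(\epsilon^{-2})$ labels if the total variance is bounded, again in about $\log_2\frac1\epsilon$ rounds. A standard packing argument shows that these label bounds are essentially optimal. We determine how far the number of rounds can be reduced. The answer depends on the size of the pool, an effect which is absent for isotropic Gaussian data.

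Earlier work has looked at rounds and at pool size separately. Upper bounds for batched active learning, in other models, appear in [5, 12]. Dasgupta [9] showed that additional unlabeled data can save labels. Diakonikolas, Kane and Ma [10] separated polynomial pools from membership queries for biased Gaussian halfspaces, and Sharma [18] gave conditions under which an unlimited pool replaces membership queries. These three papers do not restrict the rounds. The closest lower bound we know for a class like ours is that of Chen, Mazumdar and Yuan [8], who show that $m$ random one-bit measurements of approximately sparse vectors leave error $\tilde\Omega(m^{-1/3})$. This is the analogue of our problem with one round and no choice of examples. Doubly logarithmic numbers of rounds are familiar from batched bandits [16] and adaptive sparse recovery [17].

**Our Contributions:** All results are for noiseless labels and constant confidence, in the model of Section 2.

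- For every covariance, we prove a lower bound on the labels used by any $r$-round learner with a pool of size $N$ (Theorem 2). The learner may inspect the whole pool, which may be exponentially large, and may output any classifier.
- We match this bound, up to logarithmic and $\mathrm{poly}(r)$ factors in the labels, the error and $\ln N$ (Theorem 3).
- Suppose the standard deviations decay as $k^{-\beta}$, the dimension exceeds $D=\epsilon^{-1/\beta}$, $r\le\ln\frac1\epsilon$, and $N$ is at least a suitable polynomial in $1/\epsilon$. We show (Theorem 4) that the label complexity is
$$\tilde\Theta\Big(\epsilon^{-1/r}+D\cdot\max\Big\{1,\frac{D}{\ln N}\Big\}^{\frac1{(1+1/\beta)^r-1}}\Big).$$
In particular, the $\tilde O(\epsilon^{-2})$ bound of [2] needs no interaction if the pool is exponentially large. With a polynomial pool it needs $\Theta(\log\log\frac1\epsilon)$ rounds in the worst case.
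- Up to the same factors, no covariance has a larger gap: even membership queries save at most a factor $O(\log\log\frac1\epsilon)$ in rounds over a polynomial pool (Theorem 5).

**Structure of this paper:** We begin in Section 3 with the simple case of an unlimited pool. Section 4 proves the main lower bound, and Section 5 gives the matching procedure. We work out specific spectra in Section 6 and close with open problems in Section 7.

## 2 Definitions and Notation

Instances are drawn from $N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)$, $\sigma_1\ge\dots\ge\sigma_d>0$ and $d\ge2$. The label of $x$ is $\mathrm{sign}(w^*\cdot x)$, with $\mathrm{sign}(0)=1$. As in [2], the target satisfies $\|w^*\|=1$ and the margin condition $\|\Sigma^{1/2}w^*\|\ge\sigma$. The learner knows $\Sigma$ and $\sigma$. To keep the class of targets from degenerating, we assume throughout that $0<\sigma\le\sigma_2/2$.

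An *$r$-round learner with pool size $N$ and budget $m\geq 1$* sees $N$ independent unlabeled instances. In each round it chooses a subset of them, using its random coins and the labels from earlier rounds, and receives their labels. It never requests more than $m$ labels in total. It has *accuracy $\epsilon$* if, for every target, its output has error at most $\epsilon$ with probability at least $2/3$. A *membership query* learner may ask about arbitrary points, so it can simulate any pool.

We work in the coordinates $z=\Sigma^{-1/2}x\sim N(0,I)$. The targets are then the directions in the cone
$$V=\Big\{v\ne0:\ \sum_j(\sigma/\sigma_j)^2v_j^2\le\|v\|^2\Big\},$$
and two separators at angle $\phi$ disagree with probability $\phi/\pi$. Let $s_k=\min(1,\sigma_{k+1}/\sigma)$ for $1\le k<d$, and $s_k=0$ for $k\ge d$. Note that $s_1=1$. The *dimension at scale $\theta>0$* is
$$D(\theta)=|\{k\ge1:s_k\ge\theta\}|.$$

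We write $P_U$ for the orthogonal projection on $U$, and $v_{>k}$ for $v$ with its first $k$ coordinates set to zero. Let $L_k=\mathrm{span}(e_2,\dots,e_{k+1})$ and $|u|_*^2=\sum_j\max(1,\sigma/\sigma_j)^2u_j^2$. We use three elementary properties.

- **(P1)** If $v\in V$, then $\|v_{>k}\|\le s_k\|v\|$. This is Lemma 1 of [2].
- **(P2)** If $u\perp e_1$ and $|u|_*\le1/2$, then $e_1+u\in V$ and $\|u\|\le1/2$. For $u\in L_k$ we have $|u|_*\le\|u\|/s_k$.
- **(P3)** Let $u,u'\perp e_1$ have norm at most $1/2$. If one classifier has error at most $\epsilon$ for both $e_1+u$ and $e_1+u'$, then $\|u-u'\|\le8\epsilon$. Indeed, the angle between these targets is at most $2\pi\epsilon$, and its sine is at least $\frac45\|u-u'\|$.

Our bounds are stated in terms of the following quantities, where $q\ge1$ is an integer and an empty supremum is $0$:
$$\Phi_r(\epsilon)=\sup_{\epsilon\le\theta\le1}D(\theta)\Big(\frac\theta\epsilon\Big)^{1/r},\qquad
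\Psi_r(\epsilon,q)=\sup_{s_q\ge\theta_0\ge\dots\ge\theta_r\ge\epsilon}\ \min_{1\le i\le r}D(\theta_i)\frac{\theta_{i-1}}{\theta_i},$$
$$\Lambda_r(\epsilon,q)=\max\{\Phi_r(\epsilon),\Psi_r(\epsilon,q)\}.$$
We will show that the label complexity is essentially $\Lambda_r(\epsilon,\ln N)$. The letter $C$ denotes universal constants, which may differ between occurrences. Entropies are in nats.

## 3 A Lower Bound for Unlimited Pools

The term $\Phi_r$ comes from counting the cells of hyperplane arrangements. The argument is standard (see [13] for one round).

**Theorem 1.** *An $r$-round membership query learner with budget $m$ and accuracy $\epsilon$ satisfies $em\ge\Phi_r(81\epsilon)$.*

*Proof.* Let $81\epsilon\le\theta\le1$ and $k=D(\theta)$. The ball of radius $\theta/2$ in $L_k$ contains at least $(\theta/(18\epsilon))^k$ points $u$ at pairwise distance at least $9\epsilon$. By (P2), each $e_1+u$ is a target. Fix the coins so that the learner succeeds on at least two thirds of them. By (P3), it then has at least $(\theta/(27\epsilon))^k\ge3^k$ different label sequences on these targets. In particular $m>k$.

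The separators $e_1+u$, $u\in L_k$, have VC-dimension at most $k$. By Sauer's lemma each round has at most $(em/k)^k$ outcomes. Hence $(em/k)^{kr}\ge(\theta/(27\epsilon))^k$, which gives $em\ge k(\theta/(81\epsilon))^{1/r}$. □

## 4 A Lower Bound for Bounded Pools

We first explain informally where $\Psi_r$ comes from. Suppose the learner knows the target up to angle $\theta_{i-1}$. It can find points within $\theta_{i-1}$ of the true boundary, but only a fraction $\theta_i/\theta_{i-1}$ of them will be within $\theta_i$. About $D(\theta_i)$ such points are needed to reach angle $\theta_i$, so the step costs $D(\theta_i)\theta_{i-1}/\theta_i$ labels.

The learner could avoid this cost by choosing points nearly orthogonal to the directions it is unsure about. A pool of size $N$ has such points only if there are at most about $\ln N$ of these directions. So the cost should be unavoidable at scales below $s_q$, where $q\approx\ln N$.

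**Theorem 2.** *There is a constant $C$ such that every $r$-round learner with pool size $N$, budget $m$ and accuracy $\epsilon$ satisfies*
$$Cr^5\,m\ln^2(3mr)\ \ge\ \Lambda_r\big(C\sqrt r\,\epsilon,\ q\big),\qquad q=\lceil C(r+\ln N)\rceil .$$

The near orthogonality of a Gaussian pool was used for lower bounds in [1, 10], and bounding information round by round is the method of [17]. The difficulty here is that a learner with partial information about every scale can search a huge pool for points on which that information is useful. We use the fact that the posterior is a Gaussian restricted to a convex set. Such a distribution has few directions of small variance, and few pool points lie near their span.

**The hard distribution.** Let $\ell=\ln(3mr)$, $K=(er)^4$, $c_0=e^{-9}/8$, $C_1=24/c_0$ and $M=800C_1rm\ell^2$. Take $C$ large enough that $q\ge400r+4\ln(2N)$. In view of Theorem 1, it suffices to rule out a sequence
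$$s_q\ge\theta_0\ge\dots\ge\theta_r\ge800\sqrt{r+1}\,\epsilon$$
with $k_i\theta_{i-1}/\theta_i\ge KM$ for all $i\ge1$, where $k_i=D(\theta_i)$. Suppose there is one. Then $q\le k_0\le\dots\le k_r$, and $k_r\le em\le M/2$ by Theorem 1. So
$$K\theta_i/\theta_{i-1}\le k_i/M\le1/2. \tag{1}$$

Let $g_0,\dots,g_r$ be independent, with $g_i$ standard Gaussian in $L_{k_i}$. Set
$$\rho_i=\frac{\theta_i}{10\sqrt{r+1}},\qquad u=\sum_{i=0}^r\frac{\rho_i}{\sqrt{k_i}}\,g_i,\qquad v=e_1+u.$$
Since $s_{k_i}\ge\theta_i$, (P2) gives $\mathbf E|u|_*^2\le\sum_i\rho_i^2/\theta_i^2=1/100$. Thus $|u|_*\le1/2$ with probability at least $0.96$. Say that the learner *wins* if $|u|_*\le1/2$ and its output has error at most $\epsilon$ for $v$. It wins with probability at least $0.64$.

Write $P_i$ for the projection on $L_{k_i}$. By Lemma 4 in Appendix B, with probability at least $0.96$ the pool has the following properties for all $0\le i\le r$.

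- **(R1)** Every pool point $z$ has $\|P_iz\|\le2\sqrt{k_i}$.
- **(R2)** For every subspace $W\subseteq L_{k_i}$ with $\dim W\le k_i/4$, at most $2\dim W$ pool points have $\mathrm{dist}(P_iz,W)\le c_0\sqrt{k_i}$.

We can therefore fix such a pool, and the coins, so that the learner wins with probability at least $0.6$. From now on only $g_0,\dots,g_r$ are random.

**The information gained in one round.** Let $Y_j$ be the labels of round $j$, let $T_j=(Y_1,\dots,Y_j)$, and let $g_{<j}=(g_0,\dots,g_{j-1})$. Define
$$I_j=-\ln\Pr(T_j\mid g_{<j}),$$
evaluated at the realized $T_j$, so that $I_0=0$. This measures what $j$ rounds reveal about scales $j,\dots,r$ once the coarser scales are given away. Let $\mathcal G_j$ be the event that $I_l\le k_l/4$ for all $l\le j$.

The pair $(T_j,g_{<j})$ determines $I_j$, the event $\mathcal G_j$, and the queries of rounds $1,\dots,j+1$. Each label is a linear inequality in $v$. So the conditional law $\mu$ of $g_{\ge j}=(g_j,\dots,g_r)$ given this pair is the standard Gaussian restricted to a convex set of measure $e^{-I_j}$.

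**Lemma 1.** *Let $0\le j<i\le r$, and condition on a value of $(T_j,g_{<j})$ for which $\mathcal G_j$ holds. Then*
$$H_\mu(Y_{j+1}\mid g_j,\dots,g_{i-1})\ \le\ \frac{2I_j}{(i-j)\ln K}+C_1m\ell^2K^{i-j}\frac{\rho_i}{\rho_j}+\frac1r .$$

*Proof.* Let $\eta=K^{-(i-j)}$ and $x=\ln(1/\eta)\ge4$. Let $W$ be the span of the eigenvectors of the covariance of $\mu$ with eigenvalue below $\eta^2$, and let $n=\dim W$. By Lemma 3 in Appendix A,
$$n\le 2I_j/(2x-1)\le k_j/4.$$

For a pool point $z$, the quantity $v\cdot z$ is a constant plus $g_{\ge j}\cdot\zeta$, where $\zeta=(\rho_lP_lz/\sqrt{k_l})_{l\ge j}$. Let $W'\subseteq L_{k_j}$ be the projection of $W$ on the coordinates of $g_j$. Then
$$\mathrm{Var}_\mu(v\cdot z)\ge\eta^2\,\mathrm{dist}(\zeta,W)^2\ge\frac{\eta^2\rho_j^2}{k_j}\,\mathrm{dist}(P_jz,W')^2 .$$
By (R2), the standard deviation of $v\cdot z$ is at least $c_0\eta\rho_j$ for all but $2n$ pool points. The labels of the exceptional points have total entropy at most $2n\ln2\le2I_j/x$. This is the first term.

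Now let $z$ be any other query of round $j+1$, with label $y$. Keep $g_j,\dots,g_{i-1}$, and draw an independent copy of $g_{\ge i}$ from its conditional law under $\mu$. Call the resulting vector and label $v'$ and $y'$.

This conditional law is again a Gaussian restricted to a convex set. So by Facts 2 and 3, given $g_j,\dots,g_{i-1}$, the variable $X=(v-v')\cdot z$ is log-concave with mean zero. By Fact 2, (R1) and (1), its second moment is at most $8\sum_{l\ge i}\rho_l^2\le16\rho_i^2$. Fact 3 then gives $\Pr(|X|>12\ell\rho_i)\le e^{1-3\ell}\le e^{-2\ell}$.

Under $\mu$, the variable $v\cdot z$ is log-concave, so its density is at most $1/(c_0\eta\rho_j)$. Since $y\ne y'$ implies $|v\cdot z|\le|X|$,
$$\tau:=\Pr(y\ne y')\le\frac{24\,\ell\rho_i}{c_0\eta\rho_j}+e^{-2\ell}.$$
The labels $y$ and $y'$ are independent given $g_j,\dots,g_{i-1}$. With $H_2$ the binary entropy, it follows that
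$$H_\mu(y\mid g_j,\dots,g_{i-1})\le H(y\mid y')\le H_2(\tau)\le\tau\ell+2e^{-\ell}\le\frac{C_1\ell^2\rho_i}{\eta\rho_j}+3e^{-\ell}.$$
The third inequality bounds $H_2(\tau)$ by the cross entropy with a coin of bias $e^{-\ell}$. Summing over at most $m$ queries, and using $3me^{-\ell}=1/r$, completes the proof. □

*Proof of Theorem 2.* Let $a_0=0$ and $a_i=\mathbf E[I_i\mathbf 1_{\mathcal G_{i-1}}]$. By the chain rule,
$$I_i=\sum_{j<i}-\ln\Pr(Y_{j+1}\mid T_j,g_{<i}).$$
The $j$-th term is nonnegative, and its expectation given $(T_j,g_{<j})$ is the entropy in Lemma 1. Moreover $\mathcal G_{i-1}\subseteq\mathcal G_j$ and $\mathbf E[I_j\mathbf 1_{\mathcal G_j}]\le a_j$. By (1), $K^{i-j}\rho_i/\rho_j\le2^{-(i-j-1)}k_i/M$. Therefore
$$a_i\le\sum_{j<i}\frac{2a_j}{(i-j)\ln K}+\frac{2C_1m\ell^2k_i}{M}+1\le\frac12\max_{j<i}a_j+\frac{k_i}{200r},$$
where we used $\ln K=4(1+\ln r)$ and $k_i\ge400r$. The $k_i$ are nondecreasing, so $a_i\le k_i/(100r)$ by induction. Markov's inequality gives $\Pr(\mathcal G_{i-1}\setminus\mathcal G_i)\le0.04/r$, and hence $\Pr(\mathcal G_r)\ge0.96$.

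Finally, condition on a value of $(T_r,g_{<r})$ for which $\mathcal G_r$ holds. This fixes the output. By (P3), the values of $g_r$ for which the learner wins lie in a ball of radius $8\epsilon\sqrt{k_r}/\rho_r\le\sqrt{k_r}/10$. By Fact 4, this ball has conditional probability at most $e^{k_r/4}(\sqrt e/10)^{k_r}<0.22$. So the learner wins with probability at most $0.26$, a contradiction. □

## 5 A Matching Margin Based Procedure

A pool of size $e^{\tilde O(q)}$ contains points whose first $q$ coordinates are close to any moderate values we choose. This lets us split the target into pieces and learn them in parallel. The *tail*, beyond coordinate $q$, has relative norm at most $s_q$, so margin based learning of the tail can start at that scale. This costs $\Psi_r$. The first $q$ coordinates are cut into dyadic blocks. Each block is learned from points in which the other blocks contribute only a known offset, which costs $\Phi_r$. The tail cannot be removed from these points, but its effect can be estimated once the round is over.

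**Theorem 3.** *There is a constant $C$ such that the following holds for all integers $r,q\ge1$ and all $0<\epsilon\le1/C$. Let $\Lambda=\Lambda_r(\epsilon,q)$ and $\ell=\ln(r\Lambda/\epsilon)$. For any pool size $N\ge e^{Cq\ell}$, there is an $r$-round learner with budget $Cr\ell^2\Lambda$ and accuracy $C\sqrt\ell\,\epsilon$.*

**Parameters.** In this section $m=\lfloor\Lambda\rfloor+1$, so $m\ge D(\epsilon)+1$. We may assume $q\le D(\epsilon)+1$, because $\Psi_r$ already vanishes at that value.

Let $\theta_0=\max(s_q,\epsilon)$. Let $\theta_i$ be the largest $\theta\in[\epsilon,\theta_{i-1}]$ with $D(\theta)\theta_{i-1}/\theta\ge m$, or $\epsilon$ if there is none. Then $\theta_r=\epsilon$, since otherwise this sequence would give $\Psi_r\ge m$. With $k_i=\max(q,D(2\theta_i)+1)$ we have
$$q\le k_i\le m,\qquad s_{k_i}\le2\theta_i,\qquad k_i\theta_{i-1}\le4m\theta_i. \tag{2}$$
The last inequality is clear if $2\theta_i>\theta_{i-1}$. Otherwise $2\theta_i\le\theta_0=s_q$, so $k_i\le2D(2\theta_i)$, and the choice of $\theta_i$ gives $D(2\theta_i)\theta_{i-1}<2m\theta_i$.

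Let $n=\lceil C_2m\ell\rceil$ for a large constant $C_2$. As $\epsilon$ is small, $n\le e^{3\ell}$. Suppose that $n$ standard Gaussian points are labeled by a vector $w$, and that $\hat w$ minimizes the training error over unit vectors in a subspace $H$ of dimension at most $4k$. By Fact 1, with probability at least $1-e^{-3\ell}$,
$$\angle(\hat w,w)\le\pi\,\frac{\mathrm{dist}(w,H)}{\|w\|}+\frac k{64m}. \tag{3}$$

**The basic step.** Suppose we have a subspace $F$ of dimension at most $q$ and a vector $\xi\in F$, and that labels are given by $\mathrm{sign}(u\cdot z)$ with $u\cdot\xi=1$. The step in Figure 1 samples from a soft band of width $b$ around the current guess. Gaussian bands obtained by rejection appear in [11], and random offsets in one-bit sensing appear in [4, 14]. We show at the end of the section how to find the required points in the pool.

> **Input:** a subspace $U=B\oplus F^\perp$ with $B\subseteq F$, a guess $a\in U$, a width $b>0$,
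> and a subspace $G\subseteq U$, which is needed only after the labels arrive
>
> **Output:** a new guess for $P_Uu$
>
> Ask for the labels of $n$ independent points $z=g+(bg_0-a\cdot g)\xi+\epsilon g'$,
> where $g_0,g,g'$ are independent standard Gaussians in $R$, $U$, $F$.
>
> Find a unit vector $(\hat w_0,\hat w_1)\in R\times G$ minimizing the training error of $\mathrm{sign}(\hat w_0g_0+\hat w_1\cdot g)$.
>
> Let $\hat\Delta$ be the projection of $b\hat w_1/\hat w_0$ on the ball of radius $b$, or $0$ if $\hat w_0\le0$.
>
> Return $a+\hat\Delta$.

**Fig. 1.** The step $\mathrm{Refine}(U,a,b,G)$

**Lemma 2.** *Let $\Delta=P_Uu-a$. Assume that $\|\Delta\|\le b$, that $\dim G\le3k$ with $k\ge1$, and that $G$ is independent of the $n$ points. Then with probability at least $1-e^{-3\ell}$, the output is within $40\nu+bk/(8m)$ of $P_Uu$, where $\nu=\mathrm{dist}(\Delta,G)+\epsilon\|u\|$.*

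*Proof.* We have $u\cdot z=bg_0+\Delta\cdot g+\epsilon u\cdot g'$. So the Gaussian vector $(g_0,g,g')$ is labeled by $w=(b,\Delta,\epsilon P_Fu)$. The angle between $w$ and $w'=(b,\Delta,0)$ is at most $\nu/b$. By (3), the angle $\phi$ between $(\hat w_0,\hat w_1,0)$ and $w'$ is at most $5\nu/b+k/(64m)$.

If $\phi\le\pi/12$, both vectors are within angle $\pi/3$ of the first axis. In that cone the map $(w_0,w_1)\mapsto w_1/w_0$ is $4$-Lipschitz with respect to the angle. Projecting on the ball does not increase the distance to $\Delta$, so $\|\hat\Delta-\Delta\|\le4b\phi$. If $\phi>\pi/12$, then $\|\hat\Delta-\Delta\|\le2b\le8b\phi$. In both cases the claim follows. □

Figure 2 gives the procedure when $s_q\le1/2$. It uses the constants $A=24000$ and $A'=80(A+100)+A$. For $k=1,2,4,\dots$ with $k<q$, let
$$B_k=\mathrm{span}\{e_j:k<j\le\min(2k,q)\},\qquad\lambda^k_i=100s_k(k/m)^i+A'\theta_i,$$
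and add $e_1$ to $B_1$.

> Let $F=\mathrm{span}(e_1,\dots,e_q)$ and draw a standard Gaussian $\xi\in F$. Set $\hat t_0=0$ and all $\hat u_0^k=0$.
>
> In round 1, also ask for the label $y_0$ of $g+1000\xi+\epsilon g'$, with $g,g'$ standard Gaussians in $F^\perp,F$.
> Multiply all other labels by $y_0$ before using them.
>
> **iterate** $i=1,\dots,r$
>
> - $\hat t_i=\mathrm{Refine}\big(F^\perp,\ \hat t_{i-1},\ A\theta_{i-1},\ P_{F^\perp}\mathrm{span}(e_1,\dots,e_{k_i},\hat t_{i-1})\big)$
> - for each block, $\hat u_i^k=P_{B_k}\mathrm{Refine}\big(B_k\oplus F^\perp,\ \hat u^k_{i-1}+\hat t_{i-1},\ \lambda^k_{i-1}+A\theta_{i-1},\ B_k+\mathrm{span}(\hat t_i-\hat t_{i-1})\big)$
>
> **end iterate**
>
> Return $y_0(\hat t_r+\sum_k\hat u^k_r)$.

**Fig. 2.** Margin based active learning in $r$ rounds

Each iteration takes one round. The only argument that depends on the labels of the current iteration is $G$, and it does not affect the queries.

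*Proof of Theorem 3.* Let $v$ be the unit target. We first assume that the points can be drawn exactly as prescribed. We use (3) at most $r(\log_2q+2)\le e^\ell$ times, so all uses succeed with probability at least $0.99$. The number of labels is at most $r(\log_2q+2)n+1=O(r\ell^2\Lambda)$.

*The case $s_q\le1/2$.* By (P1), $v\cdot\xi$ is a centered normal variable with variance in $[3/4,1]$. With probability at least $0.96$, we have $0.01\le|v\cdot\xi|\le100$, $\|\xi\|^2\le100q$ and $y_0=\mathrm{sign}(v\cdot\xi)$. The corrected labels are then those of $u=v/(v\cdot\xi)$, and $0.01\le\|u\|\le100$. Let $t=P_{F^\perp}u$. We prove by induction that
$$\|\hat t_i-t\|\le A\theta_i,\qquad\|\hat u^k_i-P_{B_k}u\|\le\lambda^k_i .$$
For $i=0$ this follows from (P1) and $s_1=1$.

In the tail call of round $i$, $\mathrm{dist}(\Delta,G)\le\|u_{>k_i}\|\le200\theta_i$, so $\nu\le300\theta_i$. By Lemma 2 and (2), the new error is at most
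$$12000\,\theta_i+A\theta_{i-1}k_i/(8m)\le A\theta_i.$$

In the call for block $k$, we have $\dim G\le 3k$, and given the earlier rounds $G$ is independent of that call's sample. Also $\mathrm{dist}(\Delta,G)\le\|t-\hat t_i\|\le A\theta_i$. Since $k\le k_i$, Lemma 2 and (2) bound the new error by
$$40(A+100)\theta_i+100s_k(k/m)^i+(A+A')\theta_i/2=\lambda^k_i.$$
This completes the induction.

Every block has $k\le D(\epsilon)$, so $s_k\ge\epsilon$ and $m>\Phi_r(\epsilon)\ge k(s_k/\epsilon)^{1/r}$. Hence $\lambda^k_r\le(100+A')\epsilon$. There are $O(\ell)$ orthogonal pieces, so their sum estimates $u$ to within $O(\sqrt\ell\,\epsilon)$. As $\|u\|\ge0.01$, the output has error $O(\sqrt\ell\,\epsilon)$.

*The case $s_q>1/2$.* In round 1, label $n$ unfiltered pool points. Let $\xi$ be a unit vector minimizing the training error in $\mathrm{span}(e_1,\dots,e_k)$, where $k\le d$ minimizes $\pi s_k+k/(64m)$. Comparing with $k=k_1$ and with $k=D(\epsilon)+1$, we get from (P1), (2) and (3) that $\angle(\xi,v)\le\min(7\theta_1,1/4)$.

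Let $F=\mathrm{span}(\xi)$ and $u=v/(v\cdot\xi)$. Then $u=\xi+t$ with $t\perp\xi$, $\|u\|\le2$ and $\|t\|\le14\theta_1$. Set $\hat t_1=0$, run only the tail calls in rounds $2,\dots,r$, and return $\xi+\hat t_r$. The tail estimate above applies unchanged and gives error $O(\epsilon)$.

*Finding the points in the pool.* A prescribed point has a standard Gaussian component in $F^\perp$. Given $(g_0,g)$, its component in $F$ has law $N(h,\epsilon^2I)$, where $h=P_Bg+(bg_0-a\cdot g)\xi$. For the query $y_0$ we have $h=1000\xi$. The density of this law relative to $N(0,I)$ is
$$f_h(x)=\epsilon^{-\dim F}\exp\Big(\frac{\|x\|^2}2-\frac{\|x-h\|^2}{2\epsilon^2}\Big)\le\epsilon^{-q}e^{\|h\|^2}.$$
As long as the earlier steps have succeeded, $b$ and $\|a\|$ are $O(1)$ and $\|\xi\|^2\le100q$. So for some $Q=O(q\ell)$ we have $\Pr(\|h\|^2>Q)\le e^{-5\ell}$.

Take a fresh pool point $z$, draw $g_0$ and $P_Bg$, and set $P_{F^\perp}g=P_{F^\perp}z$. Reject if $\|h\|^2>Q$, and otherwise accept with probability $\epsilon^qe^{-Q}f_h(P_Fz)$. An accepted triple $(g_0,g,z)$ has the prescribed law conditioned on $\|h\|^2\le Q$.

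There are at most $2e^{4\ell}$ queries, so the conditioning adds at most $2e^{-\ell}\le0.01$ to the failure probability. Each trial is accepted with probability $e^{-O(q\ell)}$. By Markov's inequality, running out of a pool of size $e^{Cq\ell}$ adds at most another $0.01$. The total failure probability is below $1/3$. □

## 6 Dimension Independent Bounds

We now evaluate $\Lambda_r$. In this section $\epsilon$ is sufficiently small, and $\tilde\Theta$ hides powers of $\ln\frac1\epsilon$ and constants that may depend on the decay, but not on $d$, $r$ or $N$.

**Theorem 4.** *Fix $\beta>0$ and let $p=1/\beta$. Assume that $s_k=\tilde\Theta(k^{-\beta})$ for $1\le k<d$, and that $d>\epsilon^{-p}$. Let $1\le r\le\ln\frac1\epsilon$ and $N\ge\epsilon^{-C_\beta}$, for a suitable constant $C_\beta$. The smallest budget of an $r$-round learner with pool size $N$ and accuracy $\epsilon$ is*
$$\tilde\Theta\Big(\epsilon^{-1/r}+\epsilon^{-p}\max\Big\{1,\frac{\epsilon^{-p}}{\ln N}\Big\}^{\frac1{(1+p)^r-1}}\Big). \tag{4}$$

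*Proof.* We have $D(\theta)=\tilde\Theta(\theta^{-p})$ on $[\epsilon,1]$, and the upper estimate holds for all $\theta>0$. Hence $\Phi_r(\epsilon)=\tilde\Theta(\epsilon^{-1/r}+\epsilon^{-p})$.

Suppose $s_q\ge\epsilon$, and write $x_i=\ln(\theta_i/\epsilon)$. The $i$-th term in the definition of $\Psi_r$ is $\tilde\Theta(\epsilon^{-p})\exp(x_{i-1}-(1+p)x_i)$. Now
$$\sum_{i=1}^r(1+p)^{i-1}\big(x_{i-1}-(1+p)x_i\big)=x_0-(1+p)^rx_r\le\ln(s_q/\epsilon).$$
So the smallest of these exponents is at most $\kappa=p\ln(s_q/\epsilon)/((1+p)^r-1)$. All of them equal $\kappa$ for $x_i=\kappa((1+p)^{r-i}-1)/p$. Thus $\Psi_r(\epsilon,q)=\tilde\Theta(\epsilon^{-p}e^\kappa)$.

If instead $s_q<\epsilon$, then $\Psi_r=0$ and $q>D(\epsilon)=\tilde\Theta(\epsilon^{-p})$. In both cases $\Lambda_r(\epsilon,q)$ is given by (4) with $q$ in place of $\ln N$.

The lower bound now follows from Theorem 2, whose losses are all powers of $\ln\frac1\epsilon$. For the upper bound, apply Theorem 3 with $\epsilon/\ln\frac1\epsilon$ in place of $\epsilon$. Then $\ell=O(\ln\frac1\epsilon)$, and we can take $q=\Theta(\ln N/\ln\frac1\epsilon)$ with $q\geq1$. □

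We can now revisit the three decays considered in [2], for $r\le\ln\frac1\epsilon$ and pools of at least a suitable polynomial size.

- **Polynomial decay.** Consider the number of rounds needed to learn with $\tilde O(\epsilon^{-1/\beta})$ labels. If $\ln N\le\epsilon^{-\gamma}$ for a fixed $\gamma<1/\beta$, the last factor in (4) is $\exp\big(\Theta(\ln\frac1\epsilon)/((1+p)^r-1)\big)$. So the necessary and sufficient number of rounds is
$$(1+o(1))\,\frac{\ln\ln(1/\epsilon)}{\ln(1+1/\beta)}.$$
If $\ln N\ge\epsilon^{-1/\beta}$, it is exactly $\lceil\beta\rceil$.
- **Bounded total variance.** If $\sum_j\sigma_j^2\le1$ and $\sigma$ is a constant, then $s_k=O(k^{-1/2})$, so the upper bound in (4) holds with $p=2$. It is tight for $\sigma=\frac14$, $\sigma_1=\sigma_2=\frac12$, $\sigma_k^2=1/(2k\ln d)$ for $k\ge3$, and $d=\lceil\epsilon^{-2}\rceil+1$. For example, one round takes $\tilde\Theta(\epsilon^{-2}+\epsilon^{-3}/\sqrt{\ln N})$ labels in the worst case.
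- **Exponential decay.** We always have $\epsilon^{-1/r}\le\Lambda_r\le D(\epsilon)\epsilon^{-1/r}$. Here $D(\epsilon)=O(\ln\frac1\epsilon)$, so $\Lambda_r=\tilde\Theta(\epsilon^{-1/r})$ for every $q$, and a larger pool gains at most logarithmic factors. Similarly, $\Lambda_r=(d-1)\epsilon^{-1/r}$ for every $q$ when $\Sigma=I$.

For fixed $r$, taking $\beta=r$ shows that $r$ rounds with an exponential pool can be worth $\Omega(r\ln\ln\frac1\epsilon)$ rounds with a polynomial one. This is the largest possible gap.

**Theorem 5.** *For any covariance, suppose there is an $r$-round membership query learner with budget $m$ and accuracy $\epsilon$. Let $r'=r+\lceil r\log_2(1+\ln\frac1\epsilon)\rceil$ and $\ell=\ln(r'm/\epsilon)$. Then there is an $r'$-round learner with pool size $(r'm/\epsilon)^{O(1)}$, budget $O(r'\ell^2m)$ and accuracy $O(\sqrt\ell\,\epsilon)$.*

*Proof.* Let $\epsilon'=81\epsilon$. By Theorem 1, $\Phi_{r'}(\epsilon')\le\Phi_r(\epsilon')\le em$, and so $D(\theta)\le em(\epsilon'/\theta)^{1/r}$ on $[\epsilon',1]$.

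Suppose that a sequence in the definition of $\Psi_{r'}(\epsilon',1)$ has all its terms above $e^2m$. Then $x_i=\ln(\theta_i/\epsilon')$ satisfies $x_{i-1}-x_i>1+x_i/r$, that is,
$$1+x_{i-1}/r>(1+1/r)(1+x_i/r).$$
Hence $1+\ln\frac1\epsilon>(1+1/r)^{r'}\ge2^{r'/r}$, which contradicts the choice of $r'$. So $\Lambda_{r'}(\epsilon',1)\le e^2m$, and Theorem 3 with $q=1$ gives the result. □

## 7 Discussion and Open Problems

We have not optimized the logarithmic factors or the powers of $r$. We make no claim about running time: like the corresponding procedure in [2], ours minimizes training error on data that need not be separable in the chosen subspace. It would be interesting to find the analogous trade-off under the Tsybakov type noise of [2], where the posterior need not be log-concave and Lemma 1 no longer applies. Our upper bound also relies on the independence of Gaussian coordinates, and we do not know whether $\Lambda_r$ describes all log-concave distributions with a given covariance.

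## A Useful Facts

**Fact 1** ([6, Section 5]). *Let a class of VC-dimension $h\ge1$ have best error $\eta$. With probability at least $1-\delta$, a minimizer of the training error on $n\ge2$ independent examples has error at most $2\eta+C(h\ln n+\ln\frac1\delta)/n$.*

**Fact 2** ([7]). *A standard Gaussian vector conditioned on a convex set of positive measure is log-concave, and its covariance is at most $I$.*

**Fact 3** ([15, Section 5]). *Linear images and independent sums of log-concave vectors are log-concave. A real log-concave variable $X$ with standard deviation $s>0$ has density at most $1/s$, and $\Pr(|X|>t\sqrt{\mathbf EX^2})\le e^{1-t}$ for $t>1$.*

**Fact 4.** *Any ball of radius $t\sqrt k$ in $R^k$ has standard Gaussian measure at most $(t\sqrt e)^k$.* Indeed, its volume is at most $(2\pi et^2)^{k/2}$, and the density is at most $(2\pi)^{-k/2}$.

**Lemma 3.** *Let $\mu$ be the standard Gaussian conditioned on a set of measure $e^{-I}$, and let $x\ge1$. At most $2I/(2x-1)$ eigenvalues of the covariance of $\mu$ are below $e^{-2x}$.*

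*Proof.* The relative entropy of $\mu$ with respect to the standard Gaussian is $I$. Gaussians maximize entropy for a given covariance, so $I\ge\frac12\sum_\lambda(\lambda-1-\ln\lambda)$, where the sum is over the eigenvalues. Every term is nonnegative, and a term with $\lambda<e^{-2x}$ is at least $2x-1$. □

## B Probability Estimation for a Gaussian Pool

**Lemma 4.** *Let $c_0=e^{-9}/8$ and $k\ge4\ln(2N)$, and draw $N$ independent standard Gaussian points in $R^k$. With probability at least $1-2e^{-k/4}$, all of them have norm at most $2\sqrt k$, and every subspace of dimension $n\le k/4$ has at most $2n$ of them within distance $c_0\sqrt k$.*

*Proof.* By Gaussian concentration and Fact 4, all the norms lie in $(c_0\sqrt k,2\sqrt k]$, except with probability $2Ne^{-k/2}\le e^{-k/4}$. This also covers $n=0$.

Let $1\le n\le k/4$, and let $Z$ be the matrix whose columns are a fixed set of $2n$ of the points. Suppose these have norm at most $2\sqrt k$ and lie within $c_0\sqrt k$ of an $n$-dimensional subspace. Then the eigenvalues of $Z^\top Z$ sum to at most $8nk$. By the Eckart–Young theorem, the $n$ smallest sum to at most $2nc_0^2k$. The inequality of arithmetic and geometric means gives
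$$\det(Z^\top Z)\le(8k)^n(2c_0^2k)^n=(4c_0k)^{2n}. \tag{5}$$

On the other hand, by Gram–Schmidt, $\det(Z^\top Z)$ is a product of $2n$ independent chi-squared variables $X_l$, each with between $k/2$ and $k$ degrees of freedom. By Fact 4, $\Pr(X_l\le tk)\le(2et)^{k/4}$ whenever $2et\le1$. So $S_l=(2eX_l/k)^{-k/8}$ satisfies $\Pr(S_l\ge y)\le y^{-2}$ for $y\ge1$, and $\mathbf ES_l\le2$.

Since $8ec_0=e^{-8}$, inequality (5) implies $\prod_lS_l\ge e^{2nk}$. By Markov's inequality this has probability at most $(2e^{-k})^{2n}$. A union bound over $n$ and over the sets of points gives $\sum_{n\ge1}(2Ne^{-k})^{2n}\le e^{-k/4}$. □
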